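# The Price of Decomposing a Graphical CG–Regression

Claude

*Autonomous unpublished manuscript*

Running title: The price of decomposition

ABSTRACT: Didelez and Edwards characterised the graphical CG–regressions that split exactly into univariate CG–regressions. We ask how much more is possible when a Kullback–Leibler error is tolerated. We treat $n$ binary responses with a triangulated graph, all adjacent to one continuous covariate, and take the worst case over parameters and designs. If each response is regressed on the covariate and its earlier neighbours, the error is of the order of the vertex cover number, up to a factor logarithmic in the clique size. If all earlier responses may be used, the largest error among graphs with cliques of size at most $w$, where $2\le w\le n$, is of exact order $w\log(2n/w)$. For every connected triangulated graph of bounded degree the two errors are of order $n$ and $\log n$. The lower bounds hold for every ordering of the responses and for polynomial logits of any fixed degree.

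*Keywords:* collapsibility, decomposability, Kullback–Leibler divergence, logistic regression, tree–depth, vertex cover

## 1 Introduction

A multivariate regression is easier to fit and to interpret when it can be written as a sequence of univariate regressions of the same type. Didelez and Edwards (2004, Theorem 3) found all graphical CG–regression models with this property, which they call strong decomposability. Their criterion has two parts. The first is a triangulation condition, as for undirected models. The second allows at most one discrete variable in each connected component of the responses to be adjacent to a continuous covariate.

The second condition is unusual in that adding edges cannot repair it. A model that violates it has no strongly decomposable graphical supermodel, so univariate CG–regressions can only approximate it. In the example with two responses in Table 6 of that paper, the approximation error is moderate. One might therefore hope that a much wider class of models is decomposable up to a bounded error.

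We settle the order of the worst error in the basic case where only the second condition fails. There are $n$ binary responses, their graph is triangulated with cliques of size at most $w$, and each is adjacent to a single continuous covariate. The *price* of decomposition is the Kullback–Leibler divergence to the best sequence of univariate regressions, maximised over parameters and designs.

If the sequence respects the graph, the price lies between constant multiples of $\tau/\log w$ and $\tau$. Here $\tau$ is the least number of responses that must be turned into covariates for the criterion to hold. A bounded error thus buys only a bounded number of exceptional variables.

The price can fall exponentially if each response is regressed on *all* its predecessors, including those of which it is conditionally independent. Our main result is that its largest value is then of order $w\log(2n/w)$, for $2\le w\le n$. Even for a chain of responses it is unbounded, of order $\log n$.

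Earlier work on collapsibility, including Asmussen and Edwards (1983), Frydenberg (1990) and Liu and Guo (2013), gives conditions for exact equality of models. The closest quantitative result that we know is due to Daniely et al. (2012). They show that a balanced tree of linear classifiers with many randomly assigned labels has a misclassification rate of nearly one half or more. Random labels are also the idea behind our Lemma 3, but by themselves they require a saturated model. Biswal et al. (2026) study numerically how the ordering affects sequential approximations to Ising models without covariates. We know of no earlier bounds, in terms of the graph, on the price considered here.

Definitions are collected in § 2, and sequences that respect the graph are treated in § 3. For general sequences, § 4 gives upper bounds. The matching constructions follow in § 5 and lead to the main result, Theorem 5. Limitations and open questions are the subject of § 6.

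## 2 Basic notions

### 2.1 The models

Let $H$ be an undirected graph on a set $a$ of $n$ binary responses, and join a continuous covariate $X$ to all of them. The resulting graphical CG–regression model (Lauritzen and Wermuth, 1989; Lauritzen, 1996) consists of the distributions

$$f(i\mid x)=\exp\{E(i,x)-A(x)\},\qquad E(i,x)=\sum_b e_b(i_b,x). \tag{1}$$

Here $i\in\{0,1\}^a$, the sum is over the complete subsets $b$ of $a$, each $e_b(i_b,\cdot)$ is a polynomial of degree at most two, and $A$ normalises. We call $E$ an *energy*. The energy and the distribution are *homogeneous* if all these polynomials have degree at most one.

For these models the first condition of Didelez and Edwards says that $H$ is triangulated, and the second that $H$ has no edges. Their Figure 2c is the case of a single edge.

### 2.2 Sequences and their price

Fix an integer $r\ge2$. Univariate CG–regressions correspond to $r=2$, and larger $r$ gives the approximation more freedom. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

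**Definitions:**

1. A *sequence* treats the responses one at a time. At each step it selects an untreated response, and a polynomial in $x$ of degree at most $r$ as its logit. Both choices may depend in any way on the values of the responses already treated. The product of these conditional probabilities is denoted by $g(i\mid x)$.
2. A sequence is *local* if its ordering is fixed in advance and the polynomial for each response depends only on the values of its earlier neighbours in $H$.

The factorisations that define strong decomposability are local sequences. A *design* is a probability measure $\mu$ on the line with finite support. Put

$$\mathrm{KL}_\mu(f,g)=\int\sum_i f(i\mid x)\log\frac{f(i\mid x)}{g(i\mid x)}\,d\mu(x),\qquad \Pi(H)=\sup_{f,\mu}\ \inf_g\ \mathrm{KL}_\mu(f,g),$$

where $f$ ranges over (1) and $g$ over all sequences. In particular, the ordering may be chosen with knowledge of $f$ and $\mu$. We write $\Pi_{\rm loc}$ when $g$ is restricted to local sequences, and $\Pi_{\rm hom}$ when instead $f$ is restricted to be homogeneous. Then

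$$\Pi_{\rm hom}(H)\le\Pi(H)\le\Pi_{\rm loc}(H).$$

Most of our examples are nearly deterministic. For a finite set $Z$ of reals and a map $s:Z\to\{0,1\}^a$, the *loss* of $g$ on $s$ is

$$L(g,s)=-\frac1{|Z|}\sum_{x\in Z}\log g(s(x)\mid x).$$

The loss is a sum of non–negative contributions from the steps of the sequence. By the chain rule, the same is true of the divergence.

### 2.3 Graph terminology

A *clique* is a maximal complete set. The *vertex cover number* $\tau(H)$ is the least size of a set that meets every edge. It is at most twice the size of a largest matching.

The *tree–depth* $\mathrm{td}(H)$ (Nešetřil and Ossona de Mendez, 2006) is zero if $H$ has no vertices. It is $1+\min_\alpha\mathrm{td}(H-\alpha)$ if $H$ is connected, and otherwise it is the maximum over the components.

Every triangulated graph has a clique whose removal leaves no component with more than half of the vertices (Gilbert et al., 1984). We call such a clique *central*. Suppose that cliques have size at most $w\le n$. Removing central cliques until all components have at most $w$ vertices shows that

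$$\mathrm{td}(H)\le w\{1+\lceil\log_2(n/w)\rceil\}\le 2w\log_2(2n/w). \tag{2}$$

## 3 Local sequences

We begin with three lemmas that are needed again in § 5. The first turns deterministic rules into CG–regressions.

**Lemma 1** *Let $b_1,\dots,b_p$ partition $a$, and let $E_j$ be a homogeneous energy involving only $b_1\cup\dots\cup b_j$. Let $s$ be a map on a finite set $Z$. Suppose that, for all $x\in Z$ and all $j$, the value $s_{b_j}(x)$ is the unique maximiser of $E_j$ when the earlier groups are held at their values in $s(x)$. Then $\Pi_{\rm hom}(H)\ge\inf_gL(g,s)$. The same bound holds for $\Pi_{\rm loc}(H)$ with the infimum taken over local sequences.*

**Proof:** Let $i\ne s(x)$, and let $b_j$ be the first group on which they differ. The energies before $E_j$ agree at $i$ and $s(x)$, while $E_j$ is larger at $s(x)$. Hence, for small $\varepsilon>0$, the energy $E=\sum_j\varepsilon^jE_j$ has the unique maximiser $s(x)$ for every $x\in Z$.

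Given $\eta>0$, let $f$ correspond to a multiple of $E$ so large that, for all $x\in Z$, we have $f(s(x)\mid x)\ge1-\eta$ and the entropy of $f(\cdot\mid x)$ is at most $\eta$. For $\mu$ uniform on $Z$ and every $g$,

$$\mathrm{KL}_\mu(f,g)\ge(1-\eta)L(g,s)-\eta .$$

Now let $\eta\to0$.

**Lemma 2** *Let two responses have the distribution $f(i,j\mid x)\propto\exp(ijx)$. There are a design $\mu_0$ and a constant $c_0>0$ such that the divergence from either marginal to any logistic regression of degree at most $r$ is at least $c_0$. Moreover, $\Pi_{\rm hom}(H)\ge c_0$ whenever $H$ has an edge.*

**Proof:** Both marginal logits equal $\log\{(1+e^x)/2\}$, which is not a polynomial. So there are $r+2$ points on which this function agrees with no polynomial of degree at most $r$. Let $\mu_0$ be uniform on them. As a function of the vector of fitted logits, the divergence is continuous, tends to infinity at infinity and vanishes only at the true vector. Its minimum over the subspace of polynomials is therefore positive.

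For the last claim, place this pair on an edge and let the other responses be independent fair coins. Until a member of the pair is treated, the sequence has seen only coins. The step that treats this member thus contributes at least $c_0$.

For a large complete set much more is true. Write

$$\lambda_m=m\log2-\log(r+1)-6,$$

and fix $m_0$ such that $\lambda_m\ge\tfrac12m\log2$ for all $m\ge m_0$.

**Lemma 3** *For each $m\ge1$ there is a bijection $\phi_m:\{0,\dots,2^m-1\}\to\{0,1\}^m$ on which every sequence has loss at least $\lambda_m$.*

**Proof:** Put $R=r+1$ and $\Phi(q)=\sum_{j\le R}\binom qj$. Consider first one response observed at $q$ distinct points. We claim that the maximised likelihoods of its $2^q$ possible patterns have sum at most $\Phi(q)$. Bounds of this kind are known (see Chardon et al., 2026, Theorem 4.1), and we include the argument for completeness.

Under the logit $h$, the pattern is distributed as the indicators of $h(z)>\xi_z$, where the $\xi_z$ are independent standard logistic variables. The maximised likelihood of a pattern is thus at most the probability that some $h$ produces it from $\xi$. So the sum is at most the expected number of patterns that can be produced. For fixed $\xi$, the two alternating patterns on $r+2$ points cannot both be produced, since the difference of the two polynomials would change sign $r+1$ times. The claim follows from the lemma of Sauer (1972).

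Now let $Z$ be a set of $2^m$ reals. For a bijection $s:Z\to\{0,1\}^m$ put $P(s)=\sup_g\prod_{z}g(s(z)\mid z)$, and let $U_m=\sup_Z\sum_sP(s)$, with $U_0=1$. There are $m$ choices of first response. Given this choice, $s$ is specified by the pattern of that response and by two bijections on the halves into which the pattern divides $Z$. Hence $U_m\le m\,\Phi(2^m)\,U_{m-1}^2$, and

$$2^{-m}\log U_m\le\sum_{j\ge1}2^{-j}\log j+\sum_{j\ge1}2^{-j}\log\Phi(2^j).$$

The first sum is at most $1$. In the second, the terms with $2^j\le R$ equal $\log 2$ and total at most $\log R$. For the other terms, $\Phi(q)\le(eq/R)^R$ gives the bound $(1+\log u)/u$ with $u=2^j/R>1$. This function decreases in $u$, so these terms total at most $\sum_{l\ge0}2^{-l}(1+l\log2)<4$.

There are $(2^m)!\ge(2^m/e)^{2^m}$ bijections. One of them therefore satisfies $-2^{-m}\log P(s)\ge m\log2-1-(\log R+5)=\lambda_m$.

An affine change of the covariate maps sequences to sequences. Lemma 3 therefore also applies when $x$ is an affine function of the argument of $\phi_m$.

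**Lemma 4** *Let $H$ be triangulated, with cliques of size at most $w$ and a matching of size $\nu\ge1$. Then $H$ contains disjoint complete sets, each of size at least two and with no edges between them, whose total size is at least $\nu/\{2\log_2(4w)\}$.*

**Proof:** Keep only the $2\nu$ matched vertices. In a rooted junction tree, choose a lowest clique which together with its descendants covers more than $4w$ vertices. Delete this clique and set aside the other vertices so covered. These form components of size at most $4w$. Repeat on the remaining graph while it has more than $4w$ vertices. At most $w\cdot2\nu/(4w)=\nu/2$ vertices are deleted, so at least $\nu/2$ matching edges survive. Keep only their endpoints.

Now proceed in rounds. In each round choose a central clique in every component, and delete both ends of each matching edge that meets it. Every component contains an edge, so the chosen cliques have size at least two. The largest component size is at least halved in each round, so there are at most $\log_2(4w)$ rounds. Some round deletes at least $\nu/\{2\log_2(4w)\}$ matching edges, and the cliques chosen in that round are as required.

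**Theorem 1** *Let $H$ be triangulated, with largest clique size $w\ge2$. Then*

$$\frac{c\,\tau(H)}{\log w}\le\Pi_{\rm loc}(H)\le\tau(H)\log2 .$$

**Proof:** For the upper bound, treat a smallest vertex cover first, with all logits zero. This contributes at most $\tau(H)\log2$. Given the cover, the other responses are independent, and each has a logit of degree at most two that depends only on its neighbours. They can be fitted exactly.

For the lower bound, Lemma 4 gives sets of total size at least $\tau(H)/\{4\log_2(4w)\}$. Call a set large if it has at least $m_0$ elements.

Suppose that the large sets make up at least half of the total. Let $Z=\{0,\dots,2^w-1\}$. Give a large set $b$ of size $m$ the energy

$$y\zeta-\tfrac12\zeta^2,\qquad \zeta=\phi_m^{-1}(i_b),\quad y=2^{m-w}(x+\tfrac12)-\tfrac12 .$$

Write $x=2^{w-m}z+v$ with integers $z$ and $0\le v<2^{w-m}$. Then $|y-z|<\frac12$, so the unique maximiser is $i_b=\phi_m(z)$. Make all other responses constant. In a local sequence, the steps for $b$ depend only on $b$ and on constants. Lemma 3, applied for each fixed $v$, shows that they contribute at least $\frac12m\log2$. Sum over the large sets and use Lemma 1.

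Otherwise, place the pair of Lemma 2 on one edge of each small set, let all other responses be independent fair coins, and use the design $\mu_0$. The earlier member of each pair has only coins as earlier neighbours, so its step contributes at least $c_0$. As each small set has fewer than $m_0$ elements, the bound follows.

Since $w\le\tau(H)+1$, the local price is bounded on a class of triangulated graphs if and only if $\tau$ is bounded on it. By the criterion of Didelez and Edwards, $\tau(H)$ is the least number of responses that must become covariates for the model to be strongly decomposable.

## 4 Upper bounds for general sequences

Earlier responses carry information about $x$, and a general sequence can use this to adjust its coefficients. To bound what remains unexplained, we measure how far $f(\cdot\mid x)$ travels as $x$ varies. Let $\mathrm{var}$ denote total variation over the line, and put

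$$V(f)=\sum_i\mathrm{var}\,f(i\mid\cdot).$$

**Lemma 5** *For every $f$ in (1) and every ordering there is a sequence $g$, with logits constant in $x$, such that $f(i\mid x)\le\{1+V(f)\}\,g(i\mid x)$ for all $i$ and $x$.*

**Proof:** Following Shtarkov (1987), take $g(i)$ proportional to $\sup_xf(i\mid x)$. The normalising constant is at most $\sum_i\{f(i\mid0)+\mathrm{var}\,f(i\mid\cdot)\}=1+V(f)$. Any positive distribution that is free of $x$ is a sequence in every ordering.

With quadratic energies, a cell can have appreciable probability in a narrow range of $x$ without ever being the most probable one. We therefore control $A$ at all levels of accuracy. Say that a continuous function has *complexity* $B$ if, for each $\varepsilon\in(0,1]$, the line can be divided into at most $B\varepsilon^{-1/2}$ intervals, on each of which the function is within $\varepsilon$ of a polynomial of degree at most two. Define

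$$\psi(y)=\int_0^ye^{-|u|/2}\,du,\qquad \chi(y)=\log(1+e^y).$$

Then $|\psi|<2$, $\psi'=1-|\psi|/2$ and $\chi''\le(\psi')^2\le\psi'$.

**Lemma 6**

*(i) If each $A_j$ has complexity $B_j$, then $\sum_j\pm A_j$ has complexity $(\sum_jB_j^{2/3})^{3/2}$.*

*(ii) If $A_0$ and $A_1$ have complexity $B$, then $\mathrm{var}\,\psi(A_1-A_0)\le300B$.*

*(iii) If $A_0$ and $A_1$ have complexity $B$, then $\log(e^{A_0}+e^{A_1})$ has complexity $512B$.*

**Proof:** For (i), approximate $A_j$ to within $\varepsilon B_j^{2/3}/\sum_lB_l^{2/3}$ and take the common refinement of the partitions.

For (ii), the function $D=A_1-A_0$ has complexity $B'=3B$ by (i). Let $D_k$ be its approximation for $\varepsilon=4^{-k}$, which has at most $2^kB'$ pieces. A function with $p$ quadratic pieces that is bounded by $\beta$ in absolute value has variation at most $6p\beta$, jumps included. Hence

$$\mathrm{var}(D_{k+1}-D_k)\le6\cdot(3\cdot2^kB')\cdot(2\cdot4^{-k})=36B'2^{-k},$$

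and $\mathrm{var}(D-D_0)\le72B'$. The same count of monotone parts and jumps gives $\mathrm{var}\,\psi(D_0)\le12B'$.

We have $|D-D_0|\le1$ and $\psi'\le1$, and also $\psi'(y+u)\le e^{1/2}\psi'(y)$ for $|u|\le1$. It follows that

$$\mathrm{var}\,\psi(D)\le\mathrm{var}(D-D_0)+e^{1/2}\,\mathrm{var}\,\psi(D_0)\le100B'.$$

For (iii), let $J$ be an interval on which $\psi$ varies by at most $\delta\le1$. We claim that, on $J$, the function $\chi$ is within $\delta^2$ of an affine function with slope in $[0,1]$. Put $\gamma=\inf_J\psi'$, so that $\psi'\le\gamma+\delta/2$ on $J$.

If $\gamma\ge\delta/2$, then $\chi''\le4\gamma^2$ on $J$ and $J$ has length at most $\delta/\gamma$. The tangent at the midpoint then suffices. If $\gamma<\delta/2$, then $\psi'<\delta$ on $J$. So $0\notin J$, and $0\le\chi(y)-\max(y,0)\le e^{-|y|}<\delta^2$. This proves the claim.

Take $\delta=(\varepsilon/2)^{1/2}$. By (ii), the line splits into at most $1+300B/\delta$ intervals on each of which $\psi(D)$ varies by at most $\delta$. On each of them, $\log(e^{A_0}+e^{A_1})=A_0+\chi(D)$ is within $\varepsilon/2$ of a constant plus a convex combination of $A_0$ and $A_1$. Replace these two functions by approximations accurate to $\varepsilon/2$. The resulting number of intervals is at most $1+302B/\delta\le512B\varepsilon^{-1/2}$.

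**Theorem 2** *For any graph $H$ on $n$ vertices with tree–depth $t$,*

$$\Pi_{\rm hom}(H)\le t\log2+2\log(2n),\qquad \Pi(H)\le9t\log2+2\log(2n).$$

*Each bound is achieved in every ordering, by a sequence that does not depend on the design.*

**Proof:** By Lemma 5 it is enough to show that $V(f)\le3n^22^t$ in the homogeneous case, and that $V(f)\le2\cdot512^tn^{3/2}$ in general.

Let $f$ be homogeneous. Then $\max_iE(i,x)$ is convex and piecewise linear, with at most $n(2^t-1)$ breakpoints. This follows by the divide and conquer argument of parametric optimisation (cf. Fernández-Baca and Slutzki, 1994). Indeed, the number of breakpoints is subadditive over components. For connected $H$, fixing the value of a vertex $\alpha$ with $\mathrm{td}(H-\alpha)=t-1$ writes the function as the maximum of two such functions. It then has at most $2\{(n-1)(2^{t-1}-1)+1\}$ linear pieces, which gives the bound.

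So there are at most $n2^t$ intervals, each with a fixed maximising cell $i^*$. On one of them, put $p_i=E(i^*,\cdot)-E(i,\cdot)\ge0$. Let $S_+$ and $S_-$ be the sums of $e^{-p_i}$ over the cells with $p_i'\ge0$ and $p_i'\le0$, respectively. Both sums are monotone and take values in $[1,2^n]$. Differentiation gives

$$\sum_i|f'(i\mid x)|\le2\sum_if(i\mid x)\,|p_i'|\le2\,|(\log S_+)'|+2\,|(\log S_-)'|.$$

Each interval thus contributes at most $4n\log2<3n$ to $V(f)$, as required.

For general $f$ we show by induction on $n$ that $A$ has complexity $512^tn^{3/2}$ and that $V(f)\le2\cdot512^tn^{3/2}$. A model with no responses has complexity $1$ and $V=0$, which is all that the step to $n=1$ needs. If $H$ is disconnected, then $A$ is a sum and $f$ a product over the components. Lemma 6(i) and the subadditivity of $V$ under products give both claims.

If $H$ is connected, choose $\alpha$ as before. Its two values give distributions $f_0,f_1$ of the form (1) on $H-\alpha$. Their normalising functions $A_0,A_1$ have complexity $B=512^{t-1}n^{3/2}$. Since $A=\log(e^{A_0}+e^{A_1})$, Lemma 6(iii) gives the first claim. The probability that $\alpha$ takes the value $1$ is $\chi'(A_1-A_0)$. Its variation is at most $300B$, by Lemma 6(ii) and $\chi''\le\psi'$. Hence

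$$V(f)\le600B+V(f_0)+V(f_1)\le604B,$$

which gives the second claim.

## 5 Lower bounds for general sequences

The construction for Theorem 1 fails for general sequences, because one complete set can reveal to the others the digits of $x$ on which they depend. We overcome this in two ways, one for large cliques and one for sparse graphs.

### 5.1 Large cliques

The first construction makes different complete sets depend on different digits of $x$. Extracting digits by optimising a quadratic energy goes back to Tank and Hopfield (1986). The recursion is in the spirit of the lower bounds for parametric shortest paths of Carstensen (1983) and Mulmuley and Shah (2001).

The binomial tree of rank $1$ is a single node. That of rank $k$ has a root whose children are the roots of binomial trees of ranks $1,\dots,k-1$. The rank of a node is the rank of the tree rooted at it.

Form $H_{k,m}$ from the tree of rank $k$ by replacing each node with a complete *block* of $m$ responses and joining adjacent blocks completely. This graph has $m2^{k-1}$ vertices and cliques of size at most $2m$. Eliminating leaf blocks first shows that it is triangulated. Deleting root blocks first shows that its tree–depth is at most $km$.

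**Theorem 3** *For all $k,m\ge1$,*

$$k\{m\log2-\log(r+1)-6\}\le\Pi_{\rm hom}(H_{k,m})\le km\log2+2\log(m2^k).$$

*The lower bound persists when isolated vertices are added.*

**Proof:** The upper bound follows from Theorem 2. For the lower bound put $q=2^m$ and $\eta=1/(2q)$. Let $Z$ consist of the $q^k$ points

$$x=\sum_{j=1}^k\eta^{j-1}z_j,\qquad z_j\in\{0,\dots,q-1\}.$$

For a block $b$ write $\zeta_b=\phi_m^{-1}(i_b)$. If $b$ has rank $j$, with children $b_1,\dots,b_{j-1}$ of ranks $1,\dots,j-1$, give it the energy

$$\zeta_b\,\eta^{1-j}\Big(x-\sum_{l<j}\eta^{l-1}\zeta_{b_l}\Big)-\tfrac12\zeta_b^2 .$$

Each term involves $b$ and at most one child, so this is a homogeneous energy on $H_{k,m}$.

If $\zeta_{b_l}=z_l$ for all $l<j$, the coefficient of $\zeta_b$ is $z_j+\eta z_{j+1}+\cdots$, which lies in $[z_j,z_j+\frac12)$. The unique maximiser is then $\zeta_b=z_j$. Order the blocks by rank. Lemma 1 applies to the map $s$ that gives each block of rank $j$ the value $\phi_m(z_j)$ and keeps any isolated responses constant.

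Consider any sequence, and fix $j$ and all digits other than $z_j$. Retain only the steps at which one of the $m$ coordinates of $\phi_m(z_j)$ is met for the first time. The outcome of every other step is determined by the fixed digits and the coordinates already met. The retained steps therefore form a sequence for $m$ responses, and $x$ is an affine function of $z_j$. By Lemma 3 their loss, averaged over $z_j$, is at least $\lambda_m$.

Different $j$ retain different steps. Averaging over the other digits and summing over $j$ gives $L(g,s)\ge k\lambda_m$.

The ratio of the two bounds tends to one as $m\to\infty$, uniformly in $k$. The coefficient $\log2$ in the first bound of Theorem 2 is therefore best possible.

### 5.2 Graphs of bounded degree

Theorem 3 says nothing when the cliques are small. For that case we build a regression in which the first informative response in a part of the graph oscillates in $x$, whichever response it is, and we repeat this on many scales. In this subsection the responses take the values $\pm1$.

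**Lemma 7** *Let $\sigma_0,\dots,\sigma_\ell$ be the responses along a path. Let $\theta_1<\dots<\theta_{\ell+1}$, let $\varepsilon_1,\dots,\varepsilon_\ell$ be signs, and let $Z$ be a finite set containing no $\theta_h$. There is a homogeneous energy on the path whose unique maximiser, given $\sigma_0$ and $x\in Z$, satisfies for $j=1,\dots,\ell$*

$$\sigma_j=\begin{cases}\sigma_{j-1},&x<\theta_1,\\ \varepsilon_h(-1)^{\min(h,j)-1},&\theta_h<x<\theta_{h+1},\\ -\sigma_{j-1},&x>\theta_{\ell+1}.\end{cases} \tag{3}$$

**Proof:** The $\ell\times\ell$ matrix with entries $(-1)^{\min(h,j)-1}$ is invertible, since differencing successive rows makes it triangular with non–zero diagonal. Choose $\beta_1,\dots,\beta_\ell$ such that $\sum_j(-1)^{\min(h,j)-1}\beta_j=\varepsilon_h$ for all $h$. Let $y$ be the affine function of $x$ that equals $-1$ at $\theta_1$ and $1$ at $\theta_{\ell+1}$. Take the energy

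$$-y\,\sigma_0\sigma_1+\sum_{j=1}^\ell\beta_j\sigma_j+\Lambda\sum_{j=2}^\ell(\theta_j-x)\sigma_{j-1}\sigma_j .$$

For large $\Lambda$ the last sum forces $\sigma_j=(-1)^{\min(h,j)-1}\sigma_1$. Here $h$ indexes the interval containing $x$, with $h=1$ for $x<\theta_1$ and $h=\ell$ for $x>\theta_{\ell+1}$. The remaining energy is $\sigma_1(\varepsilon_h-y\sigma_0)$. It is maximised by $\sigma_1=\sigma_0$ if $y<-1$, by $\sigma_1=\varepsilon_h$ if $|y|<1$, and by $\sigma_1=-\sigma_0$ if $y>1$.

We call rule (3) a *switch* of length $\ell$ with *window* $(\theta_1,\theta_{\ell+1})$. Inside its window, a switch of length one sets a response to a prescribed value. Given a bound $d\ge2$ on the degrees, put

$$N=2r+4,\qquad \ell=2N-1,\qquad M=N^2d\,(2d)^{2N}.$$

By a subtree of a rooted tree we mean any connected subgraph, rooted at its highest vertex.

**Lemma 8** *Let $p\ge1$ be an integer, and let $T$ be a rooted tree with degrees at most $d$ and at least $Mp$ vertices. Then $T$ has a downward path $\alpha_0,\dots,\alpha_\ell$ from the root, and disjoint subtrees $T_1,\dots,T_N$ strictly below $\alpha_\ell$ with at least $p$ vertices each, such that one of the following holds:*

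*(i) the root of $T_u$ is an ancestor of the root of $T_{u+1}$ for every $u<N$;*

*(ii) none of their roots is an ancestor of another.*

**Proof:** Descend $2N$ times from the root, always to a child with the most descendants. Each step retains at least the fraction $1/(2d)$ of the vertices. We thus reach a tree strictly below $\alpha_\ell$ with at least $N^2dp$ vertices.

In this tree, take a lowest vertex that has at least $p$ descendants, itself included, and cut off these descendants. At most $dp$ vertices are removed, so the operation can be performed $N^2$ times. Under the ancestor relation, the $N^2$ roots obtained contain a chain or an antichain of size $N$.

**Theorem 4** *Let $H$ be connected, with $n\ge2$ vertices and degrees at most $d$, where $d\ge2$. Then*

$$\Pi_{\rm hom}(H)\ge c\,\frac{\log n}{\log d}.$$

**Proof:** Put $\delta=(\log2)/N$. We show that $\Pi_{\rm hom}(H)\ge k\delta/2$ whenever $n\ge M^k$. Since $\log M\le C\log d$, this proves the theorem for $n\ge M$, and Lemma 2 covers $n<M$.

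*The construction.* Let $T$ be a rooted tree with degrees at most $d$ and at least $M^k$ vertices, and let $W$ be a bounded open interval. We define recursively a finite set $Z\subset W$ and rules for the non–root vertices of $T$. Each rule either copies the parent or is a switch with window contained in $W$.

For $k=0$, every non–root vertex copies its parent, and $Z$ is a single point. For $k\ge1$, apply Lemma 8 with $p=M^{k-1}$ and proceed as follows.

1. On $\alpha_1,\dots,\alpha_\ell$ place a switch with window $W$ and signs $\varepsilon_h=(-1)^{\lceil h/2\rceil}$. Put $W_u=(\theta_{2u-1},\theta_{2u})$ for $u=1,\dots,N$.
2. Apply the construction for $k-1$ to $T_u$ and $W_u$, obtaining $Z_u$. Let $Z=\bigcup_uZ_u$.
3. Give each vertex of $T\setminus T_u$ whose parent is in $T_u$ a switch of length one, with window $W_u$ and prescribed value $(-1)^u$.
4. Let every other non–root vertex copy its parent.

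The sets $Z_u$ have equal sizes, and no point of $Z$ is a threshold of any switch. Apply the construction to a spanning tree of $H$, with the root held at $+1$, and order the rules by the depth of their highest vertex. By Lemma 7, the resulting map $s$ satisfies the hypothesis of Lemma 1.

*Two properties.* Suppose that $k\ge1$ and that the root of $T$ is constant on $Z$. Then:

(a) On $Z_u$, all responses of $T$ are constant, except possibly the non–root vertices of $T_u$.

(b) If $\alpha\in T$ is not constant on $Z$, there are $u_0\in\{0,\dots,N\}$ and signs $\kappa,\kappa'$ with the following property. Throughout $Z_u$, the response $\alpha$ equals $\kappa(-1)^u$ if $u<u_0$, and $\kappa'(-1)^u$ if $u>u_0$.

For (a), work downwards from the root with $x\in W_u$. The switch of step 1 gives constant values, and so do the switches on the edges leaving $T_u$ downwards. Every other rule concerned is a copy or has its window entirely on one side of $W_u$. Such a rule turns a constant input into constant values.

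For (b), formula (3) gives $\alpha_j$ the value $(-1)^u$ on $W_u$ when $2u-1\le j$, and the value $(-1)^{u+j-1}$ otherwise. So (b) holds on the path, and $\alpha_\ell=(-1)^u$ on every $W_u$. A vertex off the path that is not below $\alpha_\ell$ is a copy of some $\alpha_j$, $j\ge0$.

Now let $\alpha$ lie below $\alpha_\ell$. Let $u_0$ be the largest index such that the path from $\alpha_\ell$ to $\alpha$ meets $T_{u_0}$, with $u_0=0$ if there is none. Take $x\in W_u$.

If $u>u_0$, all windows on this path lie to the left of $x$. Hence $\alpha=\kappa'\alpha_\ell$, where $\kappa'$ does not depend on $u$ or $x$.

If $u<u_0$ and case (ii) of Lemma 8 holds, the path meets only $T_{u_0}$. All its windows lie to the right of $x$, so $\alpha=\alpha_\ell=(-1)^u$.

If $u<u_0$ and case (i) holds, the path passes through $T_u$ and leaves it at a vertex whose value is set to $(-1)^u$. All later windows lie to the right of $x$, so again $\alpha=(-1)^u$. This proves (b).

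*The loss.* Consider any sequence for the responses of $T$. Its *opening step* is the first step that treats a response which is not constant on $Z$. All earlier outcomes are constant, so this response $\alpha$ and its logit $Q$ are the same for all $x\in Z$. We claim that the opening step contributes at least $\delta$, and that the later steps together contribute at least $(k-1)\delta/2$.

Since $N=2r+4$, there are $r+2$ consecutive indices on one side of $u_0$. By (b), the value of $\alpha$ alternates over the corresponding sets $Z_u$. If each of these sets contained a point at which $Q$ has the sign of $\alpha$, then $Q$ would change sign $r+1$ times. So on one of them the correct value has probability at most $\frac12$ throughout. This gives the contribution $\delta$.

The claim about later steps is trivial for $k=1$. Let $k\ge2$. By (a), restricting to $Z_u$ and discarding the steps outside $T_u$ leaves a sequence for $T_u$, whose root is constant. Its opening step comes no earlier than the original one. If $u\ne u_0$ it comes strictly later, because $\alpha$ is then constant on $Z_u$. By induction, the steps after the original opening step contribute at least

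$$\frac{(k-2)\delta}2+\frac{N-1}N\,\delta\ge\frac{(k-1)\delta}2 .$$

Every sequence therefore has loss at least $k\delta/2$, and Lemma 1 completes the proof.

### 5.3 The order of the price

The two constructions together match the upper bound for all clique sizes.

**Theorem 5** *Consider the models (1), with binary responses and one continuous covariate, and fix $r\ge2$.*

*(i) For all $2\le w\le n$,*

$$c\,w\log\frac{2n}w\ \le\ \max_H\Pi(H)\ \le\ C\,w\log\frac{2n}w,$$

*where the maximum is over triangulated graphs with $n$ vertices and cliques of size at most $w$. The same holds for $\Pi_{\rm hom}$.*

*(ii) Let $H$ be any connected triangulated graph with $n\ge2$ vertices and degrees at most $d$. Then $\Pi(H)$ is of order $\log n$ and $\Pi_{\rm loc}(H)$ is of order $n$, with constants depending only on $r$ and $d$.*

**Proof:** The upper bound in (i) follows from Theorem 2, inequality (2) and $\log(2n)\le w\log(2n/w)$.

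For the lower bound put $m=\lfloor w/2\rfloor$. If $m\ge m_0$, take $k=1+\lfloor\log_2(n/m)\rfloor$, which is at least $\log_2(2n/w)$. Add isolated vertices to $H_{k,m}$ until there are $n$ vertices. Theorem 3 gives a price of at least $\frac12km\log2\ge\frac16w\log(2n/w)$. If $m<m_0$, then $w$ is bounded in terms of $r$, and Theorem 4 applied to a path suffices.

In (ii) the cliques have size at most $d+1$, so the statement about $\Pi$ follows from (i) and Theorem 4. The statement about $\Pi_{\rm loc}$ follows from Theorem 1, since $(n-1)/d\le\tau(H)\le n$.

**Examples:**

Let $H$ be a path, as for repeated binary measurements that form a Markov chain given a continuous baseline covariate. Regressing each measurement on the covariate and the previous measurement has a worst–case divergence of order $n$. Regressing on the whole past reduces this to order $\log n$, although the added regressors are conditionally independent of the response. No other ordering, and no fixed polynomial degree, lowers the order further.

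Let $H$ be complete, which extends Figure 2c of Didelez and Edwards to $n$ responses. Theorems 1 and 3 give

$$n\log2-\log(r+1)-6\le\Pi(H)\le\Pi_{\rm loc}(H)\le(n-1)\log2 .$$

Tossing fair coins has divergence at most $n\log 2$. For $r=2$ there are thus homogeneous CG–regressions in which $x$ almost determines all $n$ responses, and yet no sequence of univariate CG–regressions improves on coin tossing by more than $7.1$ in divergence. To keep the price bounded, the degree $r$ must grow at least in proportion to $2^n$.

## 6 Discussion

For the models studied here, the restriction on discrete responses in the criterion of Didelez and Edwards is essentially stable under approximation. With sequences that respect the graph, a bounded error is possible only if conditioning on boundedly many responses restores the restriction. Ignoring the graph can help greatly, at the cost of very large tables of coefficients. Even then the price is unbounded on every infinite family of connected graphs of bounded degree. This strengthens the case for fitting such models jointly, for instance by the TM algorithm of Edwards and Lauritzen (2001).

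Our results concern the worst case. Most of the constructions use large parameters and specially chosen designs, and we have not optimised the constants $c$ and $C$. The price for bounded parameters may be smaller. The upper bounds concern approximation only and take no account of estimation error.

Three questions remain open. We do not know whether the factor $\log w$ in Theorem 1 is needed. We also do not know whether $\Pi(H)$ stays bounded when $H$ consists of disjoint edges, where our bounds give only a positive constant from below and order $\log n$ from above. Finally, the proofs in § 4 use the ordering of the real line, and the order of the price for a fixed number of continuous covariates greater than one is not determined here.

## References

Asmussen, S., & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567-78.

Biswal, S., Vuffray, M., & Lokhov, A.Y. (2026). Selecting optimal variable order in autoregressive Ising models. arXiv:2602.20394.

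Carstensen, P.J. (1983). *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan.

Chardon, H., Pathak, R., & Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Daniely, A., Sabato, S., & Shalev-Shwartz, S. (2012). Multiclass learning approaches: a theoretical comparison with implications. arXiv:1205.6432.

Didelez, V., & Edwards, D. (2004). Collapsibility of graphical CG-regression models. *Scand. J. Statist.* **31**, 535-51.

Edwards, D., & Lauritzen, S.L. (2001). The TM algorithm for maximising a conditional likelihood function. *Biometrika* **88**, 961-72.

Fernández-Baca, D., & Slutzki, G. (1994). Parametric problems on graphs of bounded tree-width. *J. Algorithms* **16**, 408-30.

Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790-805.

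Gilbert, J.R., Rose, D.J., & Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* **5**, 306-13.

Lauritzen, S.L. (1996). *Graphical models*. Oxford University Press, Oxford.

Lauritzen, S.L., & Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17**, 31-57.

Liu, B., & Guo, J. (2013). Collapsibility of conditional graphical models. *Scand. J. Statist.* **40**, 191-203.

Mulmuley, K., & Shah, P. (2001). A lower bound for the shortest path problem. *J. Comput. System Sci.* **63**, 253-67.

Nešetřil, J., & Ossona de Mendez, P. (2006). Tree-depth, subgraph coloring and homomorphism bounds. *European J. Combin.* **27**, 1022-41.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145-7.

Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23**, 175-86.

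Tank, D.W., & Hopfield, J.J. (1986). Simple "neural" optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Trans. Circuits Syst.* **33**, 533-41.
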